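\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\rf}[1]{\hyperref[ref#1]{[#1]}}
\newcommand{\rl}[1]{\phantomsection\label{ref#1}}

\begin{document}

\begin{center}
{\LARGE An Elementary Proof of Asymptotic Anytime-Validity\\[0.2em]
for Clustered Quantile Treatment Effects\par}
\vspace{0.8em}
Claude. Autonomous unpublished manuscript
\end{center}

\section{1. Introduction}

\textbf{Motivation.} An experiment that tracks tail latency is usually
inspected many times, and each of its users supplies several dependent
measurements. For this setting Lu and Oh \rf{8} proposed CAQ, a sequence of
intervals built from pooled order statistics. Their main theorem says that CAQ
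is an asymptotic confidence sequence (AsympCS) \rf{9}, both for a quantile and
for the quantile treatment effect (QTE). Their proof, the only one we know, has
three layers:

\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item \textbf{Linearization}, through two laws of the iterated logarithm and an
oscillation bound for empirical processes.
\item \textbf{Inverse-probability weighting}, to merge the arms into one
i.i.d.\ average.
\item \textbf{Strong Gaussian approximation}, through the AsympCS theorem of
\rf{9}.
\end{enumerate}

\textbf{Contribution.} We prove the theorem without any of these layers, from
Kolmogorov's maximal inequality, the Borel--Cantelli lemma and the strong law of
large numbers (SLLN). With $K$ units, CAQ uses ranks at distance of order
$\sqrt{\log K/K}$ from the target level. We show that on this scale the
empirical CDF is asymptotically a \emph{deterministic straight line}. Inverting
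the line gives the width of the interval and shows that the estimation error is
negligible beside it. The two-arm case then follows from the triangle
inequality. The argument needs less smoothness than \rf{8} and permits ties and
adaptive allocation. It also includes the consistency of the plug-in variance,
which \rf{8} leaves implicit.

The ingredients have precedents. Inverting a CDF interval under cluster sampling
goes back to Woodruff \rf{10}; see also \rf{3}. Locating a sample quantile by
evaluating the empirical CDF at deterministic points is the method of Ghosh
\rf{5}. Squaring a maximal inequality at a stopping time is the device of Kahane
and Hoffmann-J{\o}rgensen \rf{6}. That coverage after a late start can tend to
one is discussed in \rf{9} and \rf{4}, and exact confidence sequences are
obtained by altering finitely many looks in \rf{2} and \rf{4}. What we add is
the short route from these ideas to the CAQ theorem.

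\section{2. Setup and Method}

\textbf{Setup.} Unit $i$ has $N_i$ events $X_{i1},\dots,X_{iN_i}$. Put
\[
S_i(y)=\#\{j:X_{ij}\le y\},\qquad \mu_N=\E[N_i],\qquad F(y)=\E[S_i(y)]/\mu_N .
\]
Thus $F$ is the event distribution. Fix $p,\alpha\in(0,1)$ and $\rho>0$. The
target is $q=Q(p)=F^{-1}(p)$. The first $K$ units give $n=\sum_{i\le K}N_i$
events, with order statistics $X_{(\ell)}$, empirical CDF
$\hat F_K(y)=n^{-1}\sum_{i\le K}S_i(y)$ and sample quantile
$\hat\theta_p=X_{(\lceil np\rceil)}$.

\emph{Standing assumptions.} Units are i.i.d., with $\mu_N>0$ and
$\E[N_i^2]<\infty$. The function $F$ is differentiable at $q$, with
$f=F'(q)>0$; in particular $F(q)=p$. Finally,
$V=\operatorname{var}(S_i(q)-pN_i)/\mu_N^2>0$. Dependence within a unit is
unrestricted. These are the assumptions of \rf{8}, except that there $F$ is
twice continuously differentiable near $q$.

\textbf{One-arm.} Take the sample means, variances and covariance of the pairs
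$(S_i(\hat\theta_p),N_i)$, $i\le K$, and set $\hat p=\bar S/\bar N$ and
\[
\hat V=\frac{\hat\sigma_S^2-2\hat p\,\hat\sigma_{SN}+\hat p^2\hat\sigma_N^2}{\bar N^2},
\qquad
b(K)^2=\Big(1+\frac1{K\rho^2}\Big)\log\frac{K\rho^2+1}{\alpha^2},
\qquad
\beta_K=b(K)\sqrt{\hat V/K}.
\]
CAQ reports $[X_{(L)},X_{(U)}]$, where $L=\lceil n(p-\beta_K)\rceil$ and
$U=\lfloor n(p+\beta_K)\rfloor+1$. We clip ranks to $\{1,\dots,n\}$, and report
$\mathbb R$ at early looks where a quantity is undefined.

\textbf{Two-arm.} Each arm $a\in\{c,t\}$ has its own sequence of units
satisfying the standing assumptions. At look $m$ we have seen the first $K_a$
units of arm $a$, where $K_c+K_t=m$. Compute ranks $L_a,U_a$ as above, but from
$\beta_a=b(m)\sqrt{\hat V_a/K_a}$, and let
$h_a=\frac12(X^{(a)}_{(U_a)}-X^{(a)}_{(L_a)})$. For the QTE
$\Delta_p=Q_t(p)-Q_c(p)$, CAQ reports
\[
\hat\Delta\pm H_m,\qquad
\hat\Delta=\hat\theta_p^{(t)}-\hat\theta_p^{(c)},\qquad
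H_m=\sqrt{h_c^2+h_t^2}.
\]
In \rf{8}, units are assigned independently of their outcomes with fixed
probabilities $\pi_a\in(0,1)$, so $K_a/m\to\pi_a$ almost surely (a.s.). We
require only that $K_c,K_t\to\infty$ a.s.

\textbf{Guarantee.} Following Definition 2.1 of \rf{9}, intervals
$C_s=[\hat\theta_s-w_s^-,\hat\theta_s+w_s^+]$ form a
\emph{$(1-\alpha)$-AsympCS} for $\theta$ if there are comparison intervals
$C_s^\star=[\hat\theta_s-v_s^-,\hat\theta_s+v_s^+]$, typically unknown, with
\[
\Prob(\theta\in C_s^\star\text{ for all }s)\ge1-\alpha,
\qquad v_s^\pm/w_s^\pm\to1\quad\text{a.s.}
\]

\section{3. Results}

Write $r_K=\sqrt{\log K/K}$ and $\SE=\sqrt{V/K}/f$, with $\SE_a$ the same
quantity for arm $a$. The symbol $\sim$ means that the ratio tends to one. Since
$b(K)^2\sim\log K$, we have $b(K)\,\SE\sim r_K\sqrt V/f$.

\begin{theorem}
Under the assumptions of Section 2, the following hold.
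\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item \textbf{One-arm.} Almost surely,
\[
\hat\theta_p-Q(p)=o(r_K),\qquad
\hat\theta_p-X_{(L)}\ \sim\ X_{(U)}-\hat\theta_p\ \sim\ b(K)\,\SE .
\]
\item \textbf{Two-arm.} Almost surely, $H_m>0$ eventually and
$\hat\Delta-\Delta_p=o(H_m)$. If $K_a/m\to\pi_a\in(0,1)$ a.s.\ for both arms,
then also
\[
H_m\sim b(m)\sqrt{\SE_c^2+\SE_t^2}\quad\text{a.s.}
\]
\item \textbf{Validity.} The intervals $[X_{(L)},X_{(U)}]$ form a
$(1-\alpha)$-AsympCS for $Q(p)$, and the intervals $\hat\Delta\pm H_m$ form a
$(1-\alpha)$-AsympCS for $\Delta_p$. In both cases the comparison intervals can
be chosen equal to the reported ones from a deterministic look onward.
\end{enumerate}
\end{theorem}

Part (c) contains the main theorem of \rf{8}. Its last sentence shows that CAQ
also meets the stricter definition of Ge and Liu \rf{4}, which asks that
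$C_s^\star\subseteq C_s$ eventually a.s. The whole proof is in
\hyperref[app-a]{Appendix A}. \hyperref[app-b]{Appendix B}, which the proof does
not use, recovers the intermediate expansions of \rf{8}.

\section{4. Discussion}

For fixed $\rho$, the CAQ boundary exceeds the standard error by the diverging
factor $\sqrt{\log K}$. The limiting distribution of the error is therefore not
needed, and a bound on its size is enough. This also shows the scope of the
theorem, here and in \rf{8}: the look from which coverage is at least $1-\alpha$
depends on the unknown distribution. Neither paper proves an error bound from a
prescribed first look, or calibration when $\rho$ shrinks as the first look is
delayed. See \rf{1} and \rf{7} for guarantees of the latter kind for means and
regression coefficients.

\section{References}

\begin{enumerate}
\item \rl{1}Bibaut, Kallus \& Lindon (2022). Near-optimal non-parametric
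sequential tests and confidence sequences with possibly dependent observations.
arXiv:2212.14411.
\item \rl{2}Cai, Hu \& Ramdas (2026). Asymptotic anytime-valid simultaneous
confidence regions for distribution functions. arXiv:2612.50959.
\item \rl{3}Francisco \& Fuller (1991). Quantile estimation with a complex
survey design. Ann. Statist. 19(1), 454--469.
\item \rl{4}Ge \& Liu (2026). Time-uniform dependent central limit theory.
arXiv:2610.29288.
\item \rl{5}Ghosh (1971). A new proof of the Bahadur representation of quantiles
and an application. Ann. Math. Statist. 42(6), 1957--1961.
\item \rl{6}Hoffmann-J{\o}rgensen (1974). Sums of independent Banach space
valued random variables. Studia Math. 52, 159--186.
\item \rl{7}Lindon (2026). Anytime-valid inference in linear models with
clustered outcomes: exact multivariate tests and cluster-robust confidence
sequences. arXiv:2610.25613.
\item \rl{8}Lu \& Oh (2026). CAQ: clustered asymptotically anytime-valid
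quantile treatment effects for online experiments. arXiv:2610.30019.
\item \rl{9}Waudby-Smith, Arbour, Sinha, Kennedy \& Ramdas (2024). Time-uniform
central limit theory and asymptotic confidence sequences. Ann. Statist.
arXiv:2103.06476.
\item \rl{10}Woodruff (1952). Confidence intervals for medians and other
position measures. J. Amer. Statist. Assoc. 47, 635--646.
\end{enumerate}

\section{Appendix A: Proof of the theorem}\label{app-a}

We use Kolmogorov's inequality \rf{A}: partial sums $T_K$ of independent,
mean-zero, square-integrable variables satisfy
$\Prob(\max_{K\le M}|T_K|>\lambda)\le\E[T_M^2]/\lambda^2$.

\textbf{One-arm.}

\emph{Step 1: bound the noise.} Let
$T_K(y)=\sum_{i\le K}\big(S_i(y)-F(y)N_i\big)$. We claim that, for every
deterministic sequence $(y_k)$,
\begin{equation}\label{eq:noise}
\max_{K\le2^k}|T_K(y_k)|=o\big(\sqrt{k2^k}\big)\quad\text{a.s.}
\end{equation}
Fix $\varepsilon>0$ and $k\ge1$, and write $T_K=T_K(y_k)$ and
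$\lambda=\varepsilon\sqrt{k2^k}$. The increments of this walk are i.i.d.\ with
mean zero, and the $i$th is at most $N_i$ in absolute value. By Kolmogorov's
inequality, the walk leaves $[-\lambda,\lambda]$ within $2^k$ steps with
probability at most $\eta_k=\E[N_1^2]/(\varepsilon^2k)$.

Let $\tau$ be the first exit time. Suppose that $N_i\le\lambda$ for all
$i\le2^k$ and that $\max_{K\le2^k}|T_K|>3\lambda$. Then $\tau\le2^k$ and
$|T_\tau|\le2\lambda$, so the restarted walk $T_{\tau+j}-T_\tau$ must also leave
$[-\lambda,\lambda]$ within $2^k$ steps. Given the value of $\tau$, the
restarted walk has the law of the original one. Hence
\[
\Prob\Big(\max_{K\le2^k}|T_K|>3\lambda\Big)
\le 2^k\,\Prob\big(N_1^2>\varepsilon^22^k\big)+\eta_k^2 .
\]
The first terms sum over $k$ to at most $2\E[N_1^2]/\varepsilon^2$, because
$\sum_{k:\,2^k<z}2^k\le2z$. The second terms are $O(k^{-2})$. Borel--Cantelli,
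applied for $\varepsilon=1,\frac12,\frac13,\dots$, gives \eqref{eq:noise}.

\emph{Step 2: invert a straight line.} For $K\ge2$ put
$k=\lceil\log_2K\rceil$ and $\delta_K=\sqrt{k/2^k}$. The ratio $\delta_K/r_K$ is
bounded away from $0$ and $\infty$, and $\sqrt{k2^k}\le2K\delta_K$. Now
$\hat F_K(y)-F(y)=T_K(y)/n$, and $n/K\to\mu_N$ by the SLLN. So \eqref{eq:noise}
with $y_k=q+x\sqrt{k/2^k}$ shows that, a.s., for every rational $x$,
\begin{equation}\label{eq:line}
\hat F_K(q+x\delta_K)=F(q+x\delta_K)+o(\delta_K)=p+fx\,\delta_K+o(\delta_K).
\end{equation}
On this event we claim that, along any sequence of pairs $(K,\ell)$ with
$K\to\infty$ and $\ell/n-p=O(r_K)$,
\begin{equation}\label{eq:rank}
X_{(\ell)}=q+\frac{\ell/n-p}{f}+o(r_K).
\end{equation}
The numbers $(\ell/n-p)/(f\delta_K)$ are bounded, so it suffices to treat a
subsequence on which they converge, say to $u$. Take rationals $x<u<x'$. By
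\eqref{eq:line}, eventually
\[
\hat F_K(q+x\delta_K)<\ell/n<\hat F_K(q+x'\delta_K).
\]
With or without ties, $X_{(\ell)}\le y$ is equivalent to
$\hat F_K(y)\ge\ell/n$. Thus $x<(X_{(\ell)}-q)/\delta_K\le x'$ eventually.
Letting $x,x'\to u$ proves \eqref{eq:rank}. Since $1/n=o(r_K)$, the choice
$\ell=\lceil np\rceil$ gives $\hat\theta_p=q+o(r_K)$.

\emph{Step 3: read off the endpoints.} We first check that $\hat V\to V$ a.s.
Let $g_i(y)$ be any of $S_i(y)$, $N_iS_i(y)$ and $S_i(y)^2$. It is nondecreasing
in $y$ and lies in $[0,N_i^2]$. As $F$ is continuous at $q$, a.s.\ no event
equals $q$, so $\E[g_1(y)]$ is continuous at $q$ by dominated convergence.
Because $\hat\theta_p\to q$, the average of $g_i(\hat\theta_p)$ over $i\le K$
eventually lies between the averages of $g_i(q-\varepsilon)$ and
$g_i(q+\varepsilon)$. Applying the SLLN and letting $\varepsilon\downarrow0$
through the rationals shows that it tends to $\E[g_1(q)]$. The SLLN also applies
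to $N_i$ and $N_i^2$. Hence $\hat p\to p$ and $\hat V\to V$.

It follows that $\beta_K\sim\sqrt V\,r_K$. So \eqref{eq:rank} applies to the
ranks $L$ and $U$, and gives
\begin{equation}\label{eq:ends}
X_{(L)}=q-\beta_K/f+o(r_K),\qquad X_{(U)}=q+\beta_K/f+o(r_K).
\end{equation}
Together with $\hat\theta_p=q+o(r_K)$, this proves (a).

\textbf{Two-arm.}

\emph{Step 4: add the errors.} Work on the probability-one event where Steps 2
and 3 hold in both arms and $K_c,K_t\to\infty$. The function $b$ is eventually
increasing: with $z=K\rho^2$, the derivative of $b^2$ in $z$ is
$1/z-z^{-2}\log((1+z)/\alpha^2)$. So eventually $b(m)\ge b(K_a)$, and then $h_a$
is at least the half-width of the one-arm interval for arm $a$. By (a), $h_a>0$
eventually and $\hat\theta_p^{(a)}-Q_a(p)=o(h_a)$. Therefore
\[
|\hat\Delta-\Delta_p|
\le|\hat\theta_p^{(t)}-Q_t(p)|+|\hat\theta_p^{(c)}-Q_c(p)|
=o(h_t)+o(h_c)=o(H_m).
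\]
If $K_a/m\to\pi_a>0$, then $b(m)\sim b(K_a)$, so
$\beta_a\sim\sqrt{V_a}\,r_{K_a}$. Applying \eqref{eq:rank} to $L_a$ and $U_a$
gives $h_a\sim\beta_a/f_a\sim b(m)\,\SE_a$. This proves (b).

\textbf{Validity.}

\emph{Step 5: exhibit the comparison sequence.} Let $(C_s)$ be either CAQ
sequence and $\theta$ its target. By (a) or (b), the distances from the
estimator to the two endpoints are eventually positive, and the estimation error
is negligible relative to each. So a.s.\ $\theta\notin C_s$ for only finitely
many $s$, which means that
\[
\Prob(\theta\notin C_s\text{ for some }s\ge s_0)\downarrow0
\qquad\text{as }s_0\to\infty .
\]
Choose a deterministic $s_0$ for which this probability is at most $\alpha$. Set
$C_s^\star=\mathbb R$ for $s<s_0$ and $C_s^\star=C_s$ for $s\ge s_0$. This
sequence covers $\theta$ at all looks with probability at least $1-\alpha$, and
the ratios $v_s^\pm/w_s^\pm$ are eventually $1$. (For bounded early intervals,
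choose $s_0$ at level $\alpha/2$ and spend the other $\alpha/2$ on large
constant half-widths at the finitely many earlier looks.) This proves (c).
\hfill$\square$

\section{Appendix B: Relation to the original derivation}\label{app-b}

\emph{Linear expansions.} Let $\phi_i=(S_i(q)-pN_i)/\mu_N$. Taking $y_k=q$ in
\eqref{eq:noise} shows that $\hat F_K(q)-p$ and $K^{-1}\sum_{i\le K}\phi_i$ are
both $o(r_K)$ a.s. So is $\hat\theta_p-q$, and therefore
\[
\hat F_K(q)-p=\frac1K\sum_{i\le K}\phi_i+o(r_K),\qquad
\hat\theta_p-q=-\frac1{Kf}\sum_{i\le K}\phi_i+o(r_K)\quad\text{a.s.}
\]
These are the CDF linearization and the clustered Bahadur representation of
\rf{8}, with the $o(r_K)$ remainder used there. At that precision they hold
because every term is negligible. When $K_a/m\to\pi_a\in(0,1)$, the same is true
of the inverse-probability-weighted expansion of $\hat\Delta-\Delta_p$, whose
terms are all $o(r_m)$.

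\emph{Gaussian comparison intervals.} One can also compare CAQ with a
Gaussian-mixture sequence, as in \rf{9}. Suppose that $K_a/m\to\pi_a\in(0,1)$
and put $\Sigma^2=\sum_aV_a/(\pi_af_a^2)$. Let $\bar G_m$ be the running mean of
any i.i.d.\ standard normal sequence $(G_i)$, on an enlarged probability space
if necessary. Robbins' inequality \rf{B} states that
$|\bar G_m|\le b(m)/\sqrt m$ for all $m$ with probability at least $1-\alpha$.
Hence the intervals
\[
\hat\Delta\pm\big(\Sigma\,b(m)/\sqrt m+|e_m|\big),\qquad
e_m=\hat\Delta-\Delta_p-\Sigma\,\bar G_m,
\]
form an exact $(1-\alpha)$ confidence sequence. The proof of Step 1, with
$|G_i|$ in place of $N_i$, gives $\bar G_m=o(r_m)$ a.s. By (b), $e_m=o(r_m)$ and
the half-width above is $\sim H_m$. The one-arm case is the same, with $K$,
$\hat\theta_p$, $q$ and $\sqrt V/f$ in place of $m$, $\hat\Delta$, $\Delta_p$
and $\Sigma$.

\section{Appendix references}

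\begin{enumerate}
\renewcommand{\labelenumi}{\Alph{enumi}.}
\item \rl{A}Durrett (2019). Probability: Theory and Examples, 5th ed.,
Section 2.5. Cambridge University Press.
\item \rl{B}Robbins (1970). Statistical methods related to the law of the
iterated logarithm. Ann. Math. Statist. 41(5), 1397--1409.
\end{enumerate}

\end{document}
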